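# How Many Communication Slots Do Selfish Agents Need in Human-in-the-loop Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Review and navigation platforms depend on users who try unknown options and report what they find. Hu and Duan model this as a game in which the platform chooses the time slots when agents may communicate. For non-myopic agents, they select an equilibrium that uses only the last such slot, and they optimize its timing. We ask what further slots are worth in the best equilibrium, and we answer up to absolute constants. Let there be $N$ agents, horizon $T$ and $m$ communication slots, and put $n=\min\{N,T\}$. Over all continuous priors, the worst-case ratio of the best equilibrium regret to the optimal cooperative regret is $\Theta(\log^{(m-1)}n)$, an iterated logarithm. For agents who obey the platform, the ratio is $\Theta(\log^{(m)}n)$. In the worst case, selfishness therefore costs exactly one slot. A second slot lowers the ratio from order $n$ to order $\log n$, and $\log^*n+1$ slots make it constant. Our equilibrium uses no payments, no observation of actions, and no exclusion of individual agents. It relies on withholding: successful agents release their discoveries only if few agents have stayed silent. If reporting is automatic, the worst-case ratio is of order $n$ under every schedule.

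**Keywords:** incentivizing exploration, dynamic Bayesian game, communication restriction, round complexity.

## 1 Introduction

On a review platform, a user who tries a new hotel bears the risk alone, while every reader gains from a good discovery. Hu and Duan [1] study this conflict through the human-in-the-loop learning (HILL) game. Agents repeatedly choose between a fresh option and the best option they know. The platform's only instrument is a schedule of slots in which they may post their observations.

For non-myopic agents, Hu and Duan show that withholding until the last communication slot is a perfect Bayesian equilibrium (PBE). Under this selection every schedule acts like a single slot, and they compute the best time for it. This leaves open whether a second slot can help in another equilibrium, and how many slots are needed to approach the cooperative optimum.

Free-riding among long-lived learners has been studied since Bolton and Harris [2]. In two-armed bandit games, Heidhues, Rady and Strack [3] show that private payoffs and cheap talk can support efficient experimentation where public payoffs cannot. Hörner, Klein and Rady [4] obtain efficiency through non-Markov strategies. Campbell, Ederer and Spinnewijn [5] study withholding before a deadline, and Rochlin and Sarne [6] restrict sharing to improve joint search.

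The closest positive result is due to Barnea, Schlisselberg and Mansour [7]. They match the regret of any symmetric multi-agent bandit algorithm in equilibrium. Their protocol runs three successive exchanges in every time step. Agents first certify their actions, and rewards then go only to those who complied. The HILL game has simpler rewards but offers none of these tools. A slot is one simultaneous broadcast, and an agent cannot prove that she explored without giving away what she found. We show that about $\log^*n$ such broadcasts suffice for a constant factor, and we determine the whole trade-off.

Several of our ingredients have precedents. Iterated logarithms govern learning with few rounds of adaptivity when incentives are absent (Agarwal et al. [8]). Collective punishment after an unlikely public signal comes from Green and Porter [9] and Holmström [10]. Our benchmarks use Weitzman's reservation value [11], with the accounting of Kleinberg, Waggoner and Weyl [12].

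The contributions are as follows.

- *A tight hierarchy of communication mechanisms.* With $m$ slots, the worst-case regret ratio is $\Theta(\log^{(m-1)}n)$ for selfish agents and $\Theta(\log^{(m)}n)$ for obedient ones. The constants do not depend on $m$, $N$ or $T$ (Section 2).

- *Limits of one-time and automatic communication.* On some priors, every equilibrium of every one-time mechanism has regret of the same order as no communication. The same holds for every schedule if agents cannot withhold (Section 3).

- *An order-optimal mechanism for all continuous priors.* We construct a schedule, fixed in advance, and an exact symmetric PBE. On some priors, its second slot raises welfare from a vanishing fraction of the optimum to nearly all of it (Section 4).

## 2 System Model and Problem Formulation

### 2.1 The HILL Game

We use the non-myopic model of [1], with slots numbered $1,\dots,T$ and $N,T\ge2$. In each slot, each agent either uses an option she knows or *draws* a fresh option that nobody has tried. Rewards of options are independent with a continuous distribution $F$ on $[0,1]$. An option's reward stays fixed and is observed on first use. Initially no option is known.

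A mechanism announces a set of *communication slots*, the complement of the set $\mathcal M$ in [1]. At the end of such a slot, the agents simultaneously choose between staying silent and posting their entire record of option-reward pairs. Posts are truthful, and everyone sees each post and its author. Agents observe nothing else about one another. Each maximizes her expected total reward.

It is convenient to work with the *gap* $X=1-r$ of an option with reward $r$. Let $H$ be the distribution function of $X$, and set

$$c=\mathbb E X,\qquad I(y)=\mathbb E(y-X)^+=\int_0^yH(v)\,dv .$$

An agent's *loss* is the sum of the gaps of the options she chooses. The *regret* of a strategy profile is the expected loss per agent. It equals $T-V/N$, where $V$ is the social welfare.

### 2.2 Problem Formulation

Let $R^*$ be the least regret of any strategy profile when every slot is a communication slot. Define

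$$\rho^{\rm self}_m(N,T)=\sup_F\ \inf_{\text{at most }m\text{ communication slots}}\ \inf_{\text{PBE}}\ \frac{\text{regret}}{R^*}.$$

Define $\rho^{\rm coop}_m(N,T)$ in the same way, with the last infimum taken over all strategy profiles. As in [1], the schedule may depend on $F$.

Put $\log^{(0)}n=n$ and $\log^{(j+1)}n=\max\{1,\log(\log^{(j)}n)\}$, using natural logarithms. Let $\log^*n$ be the least $j$ with $\log^{(j)}n=1$.

**Theorem 2.1.** *For all $N,T\ge2$ and $m\ge1$, with $n=\min\{N,T\}$,*

$$\rho^{\rm self}_m(N,T)=\Theta\big(\log^{(m-1)}n\big),\qquad \rho^{\rm coop}_m(N,T)=\Theta\big(\log^{(m)}n\big).$$

*The implied constants are absolute.*

Appendix E assembles the proof from the results below.

It is always a PBE for nobody to post and for everyone to search optimally alone, since a post then has no effect on its author's payoff. We call this behavior *autarky*. It is a continuation equilibrium after any history and under any beliefs. No schedule can therefore improve on autarky in all equilibria, which is why we study the best one.

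## 3 Limits of Decentralized Communication

### 3.1 Analysis of Autarky and the Cooperative Optimum

Let $a,b^*\in(0,c)$ be the unique solutions of

$$c-a=T\,I(a),\qquad c-b^*=NT\,I(b^*).$$

These are the gaps at which one more draw breaks even for one agent and for the whole group. Put

$$R=\max\{Tb^*,c\},\qquad b=R/T,\qquad \nu=a/b,\qquad \kappa=\lceil 2R/c\rceil .$$

An agent who knows a gap below $a$ will draw only if doing so changes what others tell her.

**Lemma 3.1.** *Suppose an agent knows an option with gap $y\le a$. Compare two continuations. In the first, she never draws and always uses her best known option. In the second, she makes a random number $D$ of draws, and every option she receives from others would have reached her no later in the first. Then the expected loss of the second exceeds that of the first by at least*

$$\big(c-y-TI(y)\big)\,\mathbb ED\ \ge\ 0.$$

Let $A_s(x)$ be the least expected loss in autarky with $s\le T$ slots left and best known gap $x$. We write $x=\infty$ when no option is known.

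**Lemma 3.2.** *We have $R\le R^*$ and $\nu\le n$. The function $A_s$ is nondecreasing, and*

$$s\min\{x,a\}\le A_s(x)\le\min\{sx,3Ta\}\le 6T\min\{x,a/2\}.\tag{1}$$

*If $\nu\ge2$, then*

$$I(y)\ge\frac{cy}{2NR}\ \text{ for }y\ge b,\qquad N\kappa H(b)\ge1,\qquad c\kappa\le3R,\qquad \kappa\le \frac{3T}{\nu}.\tag{2}$$

Both lemmas are proved in Appendix A. Autarky has regret at most $3Ta=3\nu R$, so communication can reduce regret by a factor of at most $3n$.

### 3.2 Lower Bounds

The difficult priors have rare excellent options. For $0<p\le1/(100\max\{N,T\})$, let $F_p$ be the following mixture.

| Type | Probability | Reward is uniform on |
|---|---|---|
| jackpot | $p$ | $[1-p,\,1]$ |
| ordinary | $1/2$ | $[8pT,\,8pT+p]$ |
| poor | $1/2-p$ | $[0,\,p]$ |

**Proposition 3.3.** *Take the prior $F_p$ with $p=1/(100\max\{N,T\})$, and any mechanism with at most $m\ge1$ communication slots. Every strategy profile has regret at least $R^*\log^{(m)}n/300$. Every Nash equilibrium has regret at least $R^*\log^{(m-1)}n/300$.*

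The proof is in Appendix B. Exploration after the second-to-last communication slot cannot be rewarded, because nobody can respond to the final posts. Selfish agents therefore lose one batch of exploration. With a single slot, they lose the only batch.

One might try to repair this by publishing all observations automatically. The next result, an analogue of the public-payoff result in [3], shows that this fails.

**Proposition 3.4.** *Take the same prior, and suppose that all records are posted automatically in every communication slot. Under any schedule, every PBE has regret at least $nR^*/250$.*

This is also proved in Appendix B. Once a satisfactory option is public, cooperation unravels from the end of the horizon. Withheld discoveries are what will prevent this unraveling.

## 4 An Order-Optimal Communication Mechanism

### 4.1 Transparent and Sealed Rounds

Agents will explore in rounds. Each draws until she meets a quota or obtains a *hit*, meaning a gap of at most a target $\theta$.

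In a *transparent* round, everyone then posts. A shirker is exposed, and all later cooperation is cancelled. This deters shirking when later rounds are sufficiently likely to be needed, so it cannot work in the final round.

The final round is *sealed*. Agents without a hit post their records, which prove that they met the quota. Agents with a hit stay silent. They post in the next communication slot, provided that at most $q$ agents were silent. A shirker can pose as a successful agent, but she raises the number of silent agents by one and may block the release.

Her incentive depends on the probability of exactly $q$ hits. The cost to the group depends on the probability of more than $q$ hits. In the upper tail of a binomial distribution these are of the same order, so enforcement costs only a constant factor.

For a general prior, the posted non-hits might be almost as good as the withheld hits, and the threat would be empty. We avoid this through the choice of $\theta$.

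Let $K\ge1$ be the absolute constant fixed in Appendix C, and put $\beta=Kb$. Let $\Lambda$ and then $\nu_0$ be sufficiently large absolute constants. If $\nu<\nu_0$ we use autarky, so assume $\nu\ge\nu_0$.

The *state* $x$ is the best gap posted so far, initially $\infty$. Write $\bar x=\min\{x,a/2\}$ and

$$g(y)=\frac{3\log(y/\beta)}{NH(y)},\qquad e\beta\le y\le a/2 .$$

Call $x$ *live* if $\bar x\ge e\beta$ and $\max_{[e\beta,\bar x]}g>1$. For a live state, let $\theta(x)$ be the smallest maximizer of $g$ on $[e\beta,\bar x]$, and let $k(x)=\lceil g(\theta(x))\rceil$. Every state above a live state is live, and $k(x)$ is nondecreasing.

**Lemma 4.1.** *Let $x$ be live, $\theta=\theta(x)$ and $k=k(x)$. Suppose each agent draws until she has a hit or has made $k$ draws. Let $Z$ be the number of agents with a hit. There are an integer $q=q(x)\in[1,N/3]$ and a number $d>0$ with the following properties, where $\delta=3ck/(Td)$.*

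*(a) The best of $q$ independent hits has expected gap at most $\theta-d$, and $\theta\le e\beta+2d$.*

*(b) $\mathbb P(Z=q)\ge\delta$, $\ \mathbb P(q<Z\le N/3)\le4\delta$, and $\ \mathbb P(Z>N/3)\le1/\nu$.*

Appendix C proves the lemma and defines $q$ explicitly.

### 4.2 The Mechanism and Its Equilibrium

Suppose $m+1$ communication slots are available, with $m\ge1$. If the initial state is not live, we allow communication in slot 1 only. Everyone posts there, and autarky follows. Otherwise we use the following schedule and strategies.

**Algorithm 1: Communication schedule**

1. Start a list with the single number $k(\infty)/\kappa$.
2. While the list has fewer than $m$ entries and its first entry $\lambda$ is at least $\Lambda$, put $\lceil20\log\lambda\rceil$ in front.
3. Call the list $\lambda_1,\dots,\lambda_J$. Stage $j$ lasts $\ell_j=\kappa\lambda_j$ slots and ends at $t_j=\ell_1+\dots+\ell_j$.
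4. Allow communication at $t_1,\dots,t_J$ and at $t_{J+1}=t_J+1$.

**Algorithm 2: An agent's strategy in stage $j$ at state $x$**

1. If $x$ is not live, switch to autarky.
2. Set $\theta=\theta(x)$. If $k(x)\le\ell_j$, the round is sealed, with quota $k=k(x)$. Otherwise it is transparent, with quota $k=\min\{\ell_j,\lfloor k(x)/8\rfloor\}$.
3. Draw until the first hit or the $k$-th draw, timing the draws optimally within the stage. Use the best known option in the other slots.
4. Call a record *valid* if its draws from this stage are exactly $k$ non-hits, or are at most $k$ draws containing exactly one hit.
5. In a transparent round, post at $t_j$. If everyone posts a valid record, proceed to stage $j+1$ with the new state. Otherwise switch to autarky.
6. In a sealed round, post at $t_j$ if and only if you have no hit. If every post is valid and free of hits, and at most $q(x)$ agents are silent, then the agents with hits post at $t_{j+1}$. Nobody posts otherwise. Choose options optimally given this rule.

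In stage $J$ every live state satisfies $k(x)\le\ell_J$, so any round played there is sealed.

**Theorem 4.2.** *For every continuous $F$ and every $m\ge1$, the construction uses at most $m+1$ communication slots and gives a symmetric PBE with regret $O(R^*\log^{(m)}\nu)$. The implied constant is absolute.*

The proof is in Appendix D. The first consequence compares our mechanism with the optimal one-time mechanism of [1] in terms of welfare.

**Corollary 4.3.** *Let $n$ be large, and take the prior $F_p$ with $p=(\log n)^2/(NT)$. Every Nash equilibrium of every one-slot mechanism has welfare at most $11NT(\log n)^2/n$. Some two-slot mechanism has a PBE with welfare at least $NT(1-O(1/\log n))$.*

The second concerns the centralized policy, which allows communication in every slot.

**Corollary 4.4.** *For every continuous $F$, some mechanism with at most $\log^*n+1$ communication slots has a PBE with regret $O(R^*)$. The centralized policy also has such a PBE.*

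Both are proved in Appendix E. The poor performance of the centralized policy for non-myopic agents in [1] thus depends on which equilibrium is played.

## 5 Conclusions

In the worst case over priors, selfish agents with $m+1$ communication slots do as well as obedient agents with $m$, up to constants, and the extra slot is necessary. The ability to withhold discoveries is essential to this guarantee.

The theorem compares worst cases, and its constants are large and not optimized. Our equilibrium also requires agents to remain silent after a failed test, when they are indifferent about posting. The selection in [1] resolves this indifference in favor of posting in the last slot. Our results show that this selection can forfeit almost all of the attainable welfare.

## A Proofs of Lemmas 3.1 and 3.2

Throughout the appendices, each agent's successive draws are read from her own i.i.d. sequence. Different strategies are compared on the same sequences.

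**Lemma 3.1.** Let $G_t\le y$ be the loss in slot $t$ under the first continuation. Let $X_1,\dots,X_D$ be the draws under the second. If the second uses a known option in slot $t$, it loses at least

$$\min\{G_t,X_1,\dots,X_D\}\ge G_t-\sum_{i\le D}(y-X_i)^+ .$$

If it draws $X_i$ in slot $t$, it loses $X_i\ge G_t+X_i-y$. Its excess loss is therefore at least

$$\sum_{i\le D}\big[X_i-y-T(y-X_i)^+\big].\tag{3}$$

Each draw is independent of the decision to make it, so (3) has expectation $(c-y-TI(y))\mathbb ED$. The factor $c-y-TI(y)$ decreases in $y$ and vanishes at $a$. ∎

**Lemma 3.2.** Give all agents a free option of gap $b^*$, which can only lower $R^*$. Apply the computation leading to (3) to their $NT$ choices together. If they make $D$ draws in all, their total expected loss is at least

$$NTb^*+\big(c-b^*-NTI(b^*)\big)\mathbb ED=NTb^*.$$

In the original game, everyone must also draw in slot 1. Hence $R^*\ge R$.

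Since $b^*\le a$ and $I(y)/y$ is nondecreasing,

$$\frac{a}{b^*}\le\frac{I(a)}{I(b^*)}=N\,\frac{c-a}{c-b^*}\le N.$$

Also $a\le c\le Tb$. Thus $\nu\le n$.

Knowing a better option never hurts in autarky, and Lemma 3.1 gives $A_s(x)=sx$ for $x\le a$. This proves the lower bound in (1). The bound $A_s(x)\le sx$ is immediate. If $a\ge c/2$, always drawing loses at most $2Ta$. If $a<c/2$, then $H(a)\ge I(a)/a\ge c/(2Ta)$. Drawing until a gap of at most $a$ appears then loses at most $c/H(a)+Ta\le3Ta$.

If $\nu\ge2$, then $b^*\le b\le c/2$. For $y\ge b$,

$$H(y)\ge \frac{I(y)}{y}\ge\frac{I(b^*)}{b^*}\ge\frac{c}{2NR}.$$

This gives the first two parts of (2). The others follow from $c\le R$ and $R/c\le Tb/a$. ∎

## B Proofs of Propositions 3.3 and 3.4

We first record three facts that hold for every admissible $p$.

1. Every option other than a jackpot has gap at least $0.9$.

2. We have $R^*\le2/(Np)$. Let everyone draw and post until a jackpot appears. This takes at most $1+1/(Np)$ slots in expectation, and the later loss is at most $pT\le1$.

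3. Every non-poor option has a gap $y$ with $c-y-TI(y)>0$. It suffices to check $y=1-8pT$. The mean reward is at most $4pT+2p$, so $c-y\ge2pT$, whereas $I(y)\le3p/2$.

**Proposition 3.3.** Since $\log^{(m)}n$ is nonincreasing in $m$, we may suppose that there are exactly $m$ communication slots $t_1<\dots<t_m$. A mechanism with none is covered by the argument for arbitrary profiles with $m=0$. Put $t_0=0$, $t_{m+1}=T$ and $u_j=Npt_j$.

Fix an agent. Consider the event that there is no jackpot among the first $t_j$ entries of any agent's sequence, or among the first $T$ entries of her own. Its probability is at least $(1-p)^{Nt_j+T}\ge0.99e^{-2u_j}$. On this event she uses no jackpot through slot $t_{j+1}$. Every profile therefore satisfies

$$\text{regret}\ge0.8\,t_{j+1}e^{-2u_j},\qquad 0\le j\le m.\tag{4}$$

Now take a Nash equilibrium. After $t_{m-1}$, an agent's conduct cannot affect any post she will receive. By Lemma 3.1 and fact 3, she almost surely never draws after $t_{m-1}$ while knowing a non-poor option. Otherwise, ceasing to draw at the first such slot would strictly help her.

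Conditional on the history through $t_{m-1}$, each agent thus makes at most two further draws in expectation. The conditional probability that anyone draws a further jackpot is at most $2Np\le0.02$. Hence

$$\text{regret}\ge0.8\,Te^{-2u_{m-1}}.\tag{5}$$

Write the regret as $\rho R^*$, where $\rho\ge1$. By (4) and fact 2, $u_{j+1}\le3\rho e^{2u_j}$. Define $v_0=300\rho$ and $v_{j+1}=e^{v_j}$. Then $100u_{j+1}\le v_j$ by induction, because $u_0=0$ and

$$300\rho\,e^{v_j/50}\le v_je^{v_j/50}\le e^{v_j}.$$

For the stated $p$ we have $100NpT=n$. Thus $n\le v_m$, which gives $\log^{(m)}n\le300\rho$. In equilibrium, (5) gives $n\le300\rho e^{2u_{m-1}}\le v_{m-1}$, and so $\log^{(m-1)}n\le300\rho$. ∎

**Proposition 3.4.** We show by backward induction on $t$ that an agent who knows a non-poor option does not draw in slot $t$, at any information set.

The others' posts in the next communication slot, if there is one, do not depend on her conduct from $t$ onward. After that slot everyone knows her non-poor option, so by induction no other agent draws again. The options she receives are therefore unaffected by her conduct. By Lemma 3.1 and fact 3, drawing is strictly worse.

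Each agent consequently makes at most two draws in expectation. A jackpot appears with probability at most $2Np\le0.02$, so the regret is at least $0.8T$. Fact 2 gives $R^*\le200T/n$, and the claim follows. ∎

## C Parameter Bounds and Proof of Lemma 4.1

The constant $K$ is chosen below, independently of $\Lambda$ and $\nu_0$. By (2),

$$g(y)\le3\kappa\log(y/\beta).\tag{6}$$

Hence $\ell_J=k(\infty)\le4\kappa\log\nu\le12(R/c)\log\nu\le12T(\log\nu)/\nu$. For $\Lambda$ large,

$$20\log\Lambda\le\lambda_j\le\lambda_{j+1}/8\qquad(j<J).\tag{7}$$

Also $(a/2)H(a/2)\le I(a)\le c/T$. Put $\varepsilon=24(\log\nu)/\nu$. For $\nu_0$ large, these estimates give

$$t_{J+1}\le T/2,\qquad c\ell_J\le Ta/4,\qquad \ell_J\sqrt{a\beta}\le R,\tag{8}$$

$$\ell_JH(a/2)\le\varepsilon\le10^{-3},\qquad 15\varepsilon^2\le1/\nu,\qquad N\ge\nu\ge6.\tag{9}$$

**Proof of Lemma 4.1.** Put

$$h=H(\theta),\qquad L=\log(\theta/\beta)\ge1,\qquad \zeta=Nkh,\qquad \pi=1-(1-h)^k .$$

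Then $Z$ is binomial with parameters $N$ and $\pi$. Since $g(\theta)>1$, we have $g(\theta)\le k\le2g(\theta)$, so $3L\le\zeta\le6L$. By (9), $(1-\varepsilon)kh\le\pi\le kh\le\varepsilon$.

Let $q_0=\lceil3\zeta/2\rceil$. Then $q_0\le2\zeta\le2\varepsilon N\le N/3$. Moreover $(N-q_0)\pi\ge0.997\zeta$ and $(1-\pi)^N=(1-h)^{Nk}\ge e^{-1.002\zeta}$. Using $q_0!\le e\sqrt{q_0}\,(q_0/e)^{q_0}$, we obtain

$$\mathbb P(Z=q_0)\ge\frac{(0.997e\zeta/q_0)^{q_0}\,e^{-1.002\zeta}}{e\sqrt{q_0}}\ge\frac{e^{-0.12\zeta}}{e^3\sqrt{2\zeta}}\ge c_0\,\zeta e^{-\zeta/6}$$

for an absolute constant $c_0>0$. The middle step uses $1.5\log(0.997e/1.5)>0.887$ and $(1.5\zeta/q_0)^{q_0}\ge e^{-2}$. Fix $K=\max\{1,6/c_0\}$.

Let $\theta-d$ be the expected best gap among $q_0$ independent hits. Considering just one hit and using (2) gives $d\ge I(\theta)/h\ge c\theta/(2NRh)$. Therefore

$$\delta=\frac{3ck}{Td}\le\frac{6\zeta b}{\theta}=\frac6K\,\zeta e^{-L}\le c_0\,\zeta e^{-\zeta/6}\le\mathbb P(Z=q_0).$$

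We can thus define $q$ as the largest integer in $[q_0,N/3]$ with $\mathbb P(Z=q)\ge\delta$.

The first part of (a) holds because $q\ge q_0$. Since $q_0\ge Nkh$ and $k\ge g(e\beta)$, the probability that all $q_0$ hits exceed $e\beta$ is at most

$$\exp(-q_0H(e\beta)/h)\le\exp(-NkH(e\beta))\le e^{-3}.$$

So $d\ge(\theta-e\beta)/2$, which completes (a).

For $z\ge q_0$,

$$\frac{\mathbb P(Z=z+1)}{\mathbb P(Z=z)}\le\frac{N\pi}{(z+1)(1-\pi)}\le\frac34 .$$

The maximality of $q$ then gives $\mathbb P(q<Z\le N/3)\le4\delta$. Finally,

$$\mathbb P(Z>N/3)\le\frac{\mathbb E[Z(Z-1)]}{(N/3)(N/3-1)}\le15\pi^2\le\frac1\nu. \qquad∎$$

## D Proof of Theorem 4.2

If $\nu<\nu_0$, autarky has regret at most $3\nu_0R$. Assume now that $\nu\ge\nu_0$.

We will use the following consequence of integrating a tail bound. If $Y\ge0$ and $\mathbb P(Y>y)\le(\beta/y)^2$ for $e\beta\le y<y_0$, then

$$\mathbb E\min\{Y,y_0\}\le4\beta.\tag{10}$$

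Suppose the initial state is not live. Then $NH(y)\ge3\log(y/\beta)$ on $[e\beta,a/2]$, so (10) applies to the best of the $N$ draws in slot 1. By (1), the regret is at most $c+24T\beta=O(R)$. Posting does not affect its author's payoff, so the profile is a PBE. From now on the initial state is live.

### D.1 Beliefs and the Induction

After any publicly visible deviation, everyone plays autarky, which is sequentially rational under any beliefs. Until then, each agent believes that the others have followed Algorithm 2 and updates by Bayes' rule. After an unobserved deviation of her own, she plays a best response. One exists because her decision problem has a finite horizon and finitely many actions per slot.

Play after the posts at $t_j$ in a sealed round is sequentially rational. No agent can then influence what she receives, so every posting decision is optimal. Agents with hits optimally stop drawing, by Lemma 3.1.

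At the start of any round, all earlier draws are public. The timing of an agent's draws within the stage does not affect her record. Let $C_j(x)$ be an agent's expected loss from the start of stage $j$ at state $x$. We prove by backward induction on $j$ that the strategies are sequentially rational from stage $j$ onward, and that

$$C_j(x)\le B_j:=900K(\lambda_j+1)R\qquad\text{for every live }x.\tag{11}$$

Fix $j$ and a live state $x$. Let $\theta$ and $k$ be the target and the quota, and put $h=H(\theta)$ and $L=\log(\theta/\beta)$. If $x\ge a/2$, then $k(x)=\ell_J$, and (7) implies $k=\ell_j$. Thus

$$k=\ell_j\quad\text{or}\quad x<a/2.\tag{12}$$

An agent can always search alone. For $j<J$, the induction hypothesis therefore gives

$$C_{j+1}(x')\le A_{T-t_j}(x')\qquad\text{for every state }x'.\tag{13}$$

### D.2 The Loss Bound

Suppose an agent makes her prescribed draws as early as possible. By (12), in every other slot of the stage she knows a gap of at most $a/2<c$. Her expected loss during the stage is thus at most $c\ell_j\le3\lambda_jR$. Optimal timing does no worse.

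Let $Y$ be the best gap drawn in the round, and let $\pi=1-(1-h)^k$. Then $\mathbb P(Y>y)$ equals $(1-H(y))^{Nk}$ for $y\ge\theta$, and $(1-\pi H(y)/h)^N$ for $y<\theta$. By (9), in both cases

$$\mathbb P(Y>y)\le\exp\big(-(1-\varepsilon)NkH(y)\big).\tag{14}$$

**Transparent round.** Here $j<J$. For $\Lambda$ large, (7) gives $\ell_j\ge72$, so $k\ge\lfloor\ell_j/8\rfloor\ge\ell_j/9$. The next state can be live only if $Y>b$. By (2) and (14), this has probability at most $e^{-\lambda_j/10}\le\lambda_{j+1}^{-2}$. Live next states therefore contribute at most $B_{j+1}/\lambda_{j+1}^2\le R$, for $\Lambda$ large.

Let $x_0\le a/2$ be the supremum of the states that are not live. Then $g\le1$ on $[e\beta,x_0)$. By (14) and (10), these states contribute at most $T\,\mathbb E\min\{Y,x_0\}\le4KR$. In total, $C_j(x)\le(3\lambda_j+1+4K)R\le B_j$.

**Sealed round.** We first show that waiting from $t_j$ to $t_{j+1}$ costs at most $R$. For $j=J$, the wait is one slot and costs at most $c\le R$.

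For $j<J$, we have $k(x)\le\ell_j\le\ell_J/8$, so $x<a/2$. If $x>\sqrt{a\beta}$, then $g(y)\le2g(x)$ for all $y\in[x,a/2]$. This would give $\ell_J\le2k(x)$, a contradiction. Hence $x\le\sqrt{a\beta}$, and (8) bounds the waiting loss by $R$.

We now split the loss after $t_j$ according to $Z$.

*Case $Z\le q$.* The best draw becomes public by $t_{j+1}$. Since $k\ge g(y)$ on $[e\beta,\bar x]$, we may apply (14) and (10). With (1), this case contributes at most

$$R+6T\,\mathbb E\min\{Y,\bar x\}\le R+24KR.$$

*Case $q<Z\le N/3$.* Given $Z$, at least $2Nk/3$ independent non-hits are posted. For $\theta\le y\le\bar x$, the maximality of $g(\theta)$ gives

$$Nk\,(H(y)-h)\ge Ng(\theta)\,(H(y)-h)\ge3\log(y/\theta).$$

The best posted gap therefore exceeds $y$ with conditional probability at most $(\theta/y)^2$. Its minimum with $\bar x$ has conditional mean at most $2\theta$. By (1) and Lemma 4.1(a), the conditional loss is at most $12T\theta\le12T(e\beta+2d)$. By Lemma 4.1(b), this case contributes at most

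$$12eT\beta+96\,\delta Td\le33KR+288ck.$$

*Case $Z>N/3$.* This contributes at most $3Ta/\nu=3R$.

Since $ck\le3\lambda_jR$, adding the loss during the stage gives $C_j(x)\le(867\lambda_j+57K+4)R\le B_j$. This proves (11).

### D.3 Incentives

An agent who has complied so far can first depart from Algorithm 2 in two ways.

- With a valid record, she draws again or makes the wrong posting decision.
- Without a valid record, she skips a draw when the number of slots left in the stage equals the number of draws left in her quota.

We show that each departure is no better than some compliant continuation. The optimally timed compliant plan is then a best response at every such history.

**Departures with a valid record.** Consider first the posting decision. In a transparent round, silence yields autarky, so posting is optimal by (13). In a sealed round, the prescribed decision brings her every option that the other decision would. A posted hit cancels the release, and silence without a hit only raises the count.

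Next consider further draws. If slots remain in the stage, she either has a hit or has finished a quota $k<\ell_j$. By (12), her best gap $y$ is at most $a/2$. In a sealed round, further draws bring her no additional options from others, so Lemma 3.1 applies.

In a transparent round, let $x'\le y$ be the next state if she stops, and put $s=T-t_j$. Suppose she instead draws $X_1,\dots,X_D$. If she still posts a valid record, these draws are non-hits following a hit, and the next state remains $x'$. Otherwise autarky follows. By (1) and (13), her continuation loss is then

$$s\min\{x',X_1,\dots,X_D\}\ge C_{j+1}(x')-s\sum_{i\le D}(y-X_i)^+.$$

Treating the remaining slots of the stage as in Lemma 3.1, her excess loss is again at least (3). That quantity has nonnegative mean.

**Skipping a required draw.** The preceding argument applies to any valid record, however it was reached. We may therefore assume that the deviator stops at her first hit and then acts as prescribed. Her draws form an initial segment of those she would make by complying. Without a hit, she cannot obtain a valid record.

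At most $k$ slots remain in the stage, so complying loses at most $ck$ in expectation during them. It suffices to show that complying saves at least $ck$ after $t_j$.

*Transparent round.* Let $x'$ be the next state under compliance. If the deviator gets a hit, both plans lead to $C_{j+1}(x')$. Otherwise she enters autarky with a gap of at least $x'$, which is no better by (13).

Since $k(x)>\ell_j$, we have $g(\theta)>\ell_j\ge72$. Hence $k\le g(\theta)/7$, and (6) gives $L\ge\lambda_j/3$. The conditional probability that nobody has a hit under compliance is at least

$$(1-h)^{Nk}\ge\exp(-1.002\cdot3L/7)\ge e^{-L/2}.$$

On this event $x'\ge\theta$, so $x'$ is live. By (1) and (8), the deviator's continuation loss is at least $T\theta/2\ge e^LR/2$. Under compliance, for $\Lambda$ large, it is at most

$$B_{j+1}\le1800K\,e^{\lambda_j/20}R\le e^LR/4 .$$

Again for $\Lambda$ large, the expected saving is at least

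$$e^{L/2}R/4\ge e^{\lambda_j/6}R/4\ge3\lambda_jR\ge ck.$$

*Sealed round.* The deviator either stays silent or cancels the release. By complying, she would know at least as good an option at $t_j$ and would receive every release that the deviator receives. So compliance is never worse after $t_j$.

Let $Z'$ count the other agents' hits. Consider the event that $Z'=q$ and that she has no hit under compliance. Its conditional probability is at least

$$(1-\pi)\,\mathbb P(Z'=q)=\frac{N-q}{N}\,\mathbb P(Z=q)\ge\frac{2\delta}{3}.$$

On this event, the release occurs only if she complies. Let $z\ge\theta$ be her best known gap after the posts at $t_j$ under compliance. Put $w=t_{j+1}-t_j\le\ell_J$ and $s=T-t_{j+1}\ge T/2$.

Given the posts and her own draws, the withheld gaps are $q$ independent hits. By Lemma 4.1(a), her continuation loss under compliance is at most

$$w\min\{z,c\}+s(\theta-d).$$

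The deviator's continuation loss is at least $A_{w+s}(z)$. If $z\le a$, this equals $(w+s)z\ge wz+s\theta$. If $z>a$, it is at least $sa\ge s\theta+Ta/4\ge s\theta+wc$, by (1) and (8).

In either case, compliance saves at least $sd\ge Td/2$ on this event. The expected saving is at least $(2\delta/3)(Td/2)=ck$. This completes the induction.

### D.4 Total Regret

We have $\lambda_J\le4\log\nu$. If $\lambda_{j+1}\le200\log^{(i)}\nu$, then

$$\lambda_j\le20\log200+20\log^{(i+1)}\nu+1\le200\log^{(i+1)}\nu .$$

Algorithm 1 stops with $J=m$ or with $\lambda_1<\Lambda$. Hence

$$\lambda_1\le\max\{\Lambda,\ 200\log^{(m)}\nu\}.\tag{15}$$

The regret is $C_1(\infty)\le B_1=O(R^*\log^{(m)}\nu)$. ∎

## E Proofs of Theorem 2.1 and Corollaries 4.3 and 4.4

**Theorem 2.1.** Proposition 3.3 gives both lower bounds. For selfish agents, the upper bound follows from autarky when $m=1$, and from Theorem 4.2 when $m\ge2$, since $\nu\le n$.

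For obedient agents, we may again assume $\nu\ge\nu_0$. Run Algorithm 1 with the starting entry $\lceil\log\nu\rceil$, and omit the slot $t_{J+1}$. The schedule has at most $m$ communication slots, fits in the horizon by (2) and (7), and satisfies (15).

While the state exceeds $b$, everyone draws throughout the stage and then posts. Once the state is at most $b$, everyone uses that option. If all stages fail, autarky follows.

By (2), stage $j$ fails with probability at most $e^{-\lambda_j}$. Let $U_j$ be the largest expected loss from the start of stage $j$. Then

$$U_J\le3\lambda_JR+R+3\nu e^{-\lambda_J}R,\qquad U_j\le3\lambda_jR+R+e^{-\lambda_j}U_{j+1}\quad(j<J).$$

Since $e^{-\lambda_j}\le\lambda_{j+1}^{-20}$, induction gives $U_j\le7\lambda_jR$. The bound follows from (15). ∎

**Corollary 4.3.** The stated $p$ is admissible when $(\log n)^2\le n/100$. In a one-slot Nash equilibrium, the argument for (5) shows that a jackpot is drawn with probability at most $2Np$. Every other reward is at most $9pT$. The welfare is therefore at most

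$$NT(2Np+9pT)\le11NT(\log n)^2/n.$$

With two slots, Theorem 4.2 and fact 2 of Appendix B give a PBE with regret $O((\log n)/(Np))=O(T/\log n)$. ∎

**Corollary 4.4.** Apply Theorem 4.2 with $m=\log^*n$. Under the centralized policy, use the same strategies, prescribe silence in all additional slots, and let any post in such a slot trigger autarky. An agent who posts there receives nothing further. She could do at least as well by staying silent and searching alone, which was already available to her. The profile therefore remains a PBE with the same regret. ∎
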